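# A Cramér–Rao Theorem for Coherent Quantum Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coherent quantum inference turns $n$ copies of an unknown state, or $n$ calls to an unknown channel, into a quantum output. Its optimal error has been found for a few symmetric tasks. We determine the leading term $C/n$ for every smooth state-to-state task and every smooth task with an isometric target, assuming constant ranks and a genericity condition. The constant is computed from a single copy or call. For pure-state targets it is the right-logarithmic-derivative Cramér–Rao bound, and for unitaries programmed by states it is the symmetric one, although measurements generally attain neither. It follows that coherence improves on the Holevo bound by at most the condition number of the input, and that purity amplification is extremal. We also obtain optimal clock distillation in every dimension and optimal purification of depolarized gates at every noise strength.

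---

When the output of an inference problem is classical, its difficulty at high precision can be computed from one copy of the input. The optimal error is asymptotically the Holevo bound divided by the number of copies [1,2]. Li, Theil, Harrow, and Chuang [3] formulated the corresponding problem with quantum outputs, called coherent quantum inference (CQI). They showed on three examples that avoiding an intermediate measurement can save a factor exponential in the number of qubits. They asked for sharp rates, for a general account of when and how much coherence helps, and for an extension to channels and higher-order operations.

The sharp answers available so far rely on symmetry. Quantum purity amplification (QPA) was solved through Schur–Weyl duality [4,5]. Marvian [6] bounded the error of clock distillation using the right logarithmic derivative (RLD), and the bound was later attained for bosonic coherent states and for qubits [7,8]. Kazi and Marvian [9] observed that the complex RLD matrix also accounts for qubit purification. Purification of depolarized gates was solved to first order in the noise [10]. General results on asymmetry [11] concern a different quantity, the conversion rate at vanishing error.

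We give a general solution that needs no symmetry. In the simplest case the input $\rho_\theta$ is invertible and the target $\psi_\theta$ is pure. The optimal infidelity is then governed by

$$
\frac1n\operatorname{Tr}(gJ^{-1}),\qquad
g_{ab}=\langle\partial_a\psi|(I-\psi)|\partial_b\psi\rangle,\qquad
J_{ab}=\operatorname{Tr}\,\partial_a\rho\,\rho^{-1}\partial_b\rho . \tag{1}
$$

Here $g$ is the quantum geometric tensor of the target and $J$ is the RLD Fisher matrix of the input. Theorem 1 extends Eq. (1) to inputs and targets of any rank. Theorem 2 treats channel inputs and isometric targets, including diamond-norm error. Theorem 3 determines how large the coherent advantage can be.

The optimal protocol combines two-stage estimation [12] with weak interactions like those of density matrix exponentiation (DME) [13]. The converse uses the Kraus-derivative method of channel metrology [14], which has also been applied to covariant codes [15]. It removes bias by integration by parts, as in the van Trees inequality [16]. It holds even without definite causal order, a setting in which RLD bounds for estimation were obtained in Ref. [17]. We first describe three consequences, derived in Section S6.

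*Example 1: Purity amplification and clocks.*— Let $\rho$ have spectrum $(p_1,\dots,p_d)$, with $p_k$ nondegenerate. For preparing $m$ copies of its $k$-th eigenstate, Theorem 1 gives $C=m\sum_{i\ne k}p_i/(p_k-p_i)^2$. This recovers the constant of Ref. [5] and allows the other eigenvalues to coincide.

Next let $\rho$ be a periodic clock with Hamiltonian $H$. It is to be distilled into a pure clock $\psi$, with Hamiltonian $H'$, that returns to itself whenever $\rho$ does. The optimal time-translation-covariant protocol has infidelity

$$
\frac{\operatorname{Var}_\psi(H')}{nP_H(\rho)}+o(n^{-1}), \tag{2}
$$

where $P_H$ is the purity of coherence. Thus the bound of Ref. [6] is tight in every finite dimension. Theorem 1 equally covers the orbits of any compact Lie group.

*Example 2: Density matrix exponentiation.*— For the target $e^{-iT\rho}$, with $\rho$ invertible and Choi infidelity as the loss,

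$$
C(\rho)=\frac1d\Bigg[\sum_{i\ne j}p_j\frac{4\sin^2\big(T(p_i-p_j)/2\big)}{(p_i-p_j)^2}+T^2(1-\operatorname{Tr}\rho^2)\Bigg], \tag{3}
$$

where the fraction equals $T^2$ if $p_i=p_j$. Consequently, as $\varepsilon\to0$, the sample complexity for half diamond distance $\varepsilon$ lies asymptotically between $(1-d^{-2})T^2/\varepsilon$ and $T^2/\varepsilon$, for every $T$. Ref. [18] proved the lower constant $0.032$, and Ref. [19] reports the upper constant $1$ and its optimality as $T\to0$.

*Example 3: Noisy gates.*— Suppose each call applies an unknown $U\in U(d)$ followed by depolarizing noise of strength $0<p<1$. For each of the targets $U$, $\bar U$, $U^{\mathsf T}$ and $U^\dagger$, the optimal error is

$$
\frac{(d^2-1)\,p\,(1-p+2/d^2)}{4(1-p)^2\,n}+o(n^{-1}), \tag{4}
$$

both in infidelity and in half diamond distance. The coefficient of $p/n$ at small $p$ is $(d^2-1)(d^2+2)/(4d^2)$. This agrees with Ref. [10], which treats $U$ and $\bar U$ and takes $p\to0$ before $n\to\infty$.

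*A general theory of the optimal error.*— All Hilbert spaces are finite dimensional, and inverses are taken on supports.

**Definition 1 (Smooth task).** A *source* is a smooth embedding $\theta\mapsto\mathcal N_\theta$ of a manifold $\Theta$ into the channels from $A$ to $B$ of a fixed Kraus rank. When $\dim A=1$ it is a family of states $\rho_\theta$. A *protocol* $\mathcal T$ is a completely positive map on the tensor product of $n$ Choi operators that sends every $n$-tuple of channels to a channel. Its output is $\Phi_\theta=\mathcal T(\mathcal N_\theta,\dots,\mathcal N_\theta)$. We consider two kinds of task.

- A *state task* has a source of states and a smooth family of target states $\gamma_\theta$ of constant rank. The loss is $1-F$, where $F$ is the squared fidelity.
- An *isometric task* has any source and a smooth family of target channels $\mathcal W_\theta=W_\theta\cdot W_\theta^\dagger$, where $W_\theta:\mathbb H_{\rm in}\to\mathbb H_{\rm out}$ is an isometry. The loss is Choi infidelity, worst-case infidelity with a reference system, or half the diamond distance.

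Protocols include parallel circuits, adaptive circuits, and processes without definite causal order. Isometric targets include pure states and unitaries.

Let $V:A\to B\otimes E$ be a minimal Stinespring isometry of $\mathcal N_\theta$. A *score* is an operator $S:A\to B\otimes E$ such that

$$
V^\dagger S=0,\qquad \operatorname{Tr}_E(S\cdot V^\dagger+V\cdot S^\dagger)=\partial_{v(S)}\mathcal N_\theta \tag{5}
$$

for a tangent vector $v(S)$, which is then unique. Scores form a real vector space $\mathcal S_\theta$. A point is *regular* if the dimensions of $\mathcal S_\theta$ and $\mathcal S_\theta\cap i\mathcal S_\theta$ are constant near it. We assume throughout that almost every point is regular. This holds for real-analytic sources. For group orbits and for sources of full Kraus rank, every point is regular.

We say that a task *has constant* $C(\theta)$ if its optimal average and worst-case risks satisfy

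$$
\lim_{n\to\infty}n\mathcal L^*_{\rm a}=\int C\,d\pi,\qquad
\lim_{n\to\infty}n\mathcal L^*_{\rm w}=\max_{\mathcal X}C. \tag{6}
$$

The prior $\pi$ is any prior with a continuous, compactly supported density. The worst case is taken over any compact set $\mathcal X$ of regular points that is the closure of its interior. No unbiasedness is assumed.

**Theorem 1 (State tasks).** Let $\mathcal V_\theta$ be the space of complex tangent vectors $z$ for which the range of $\partial_z\rho$ lies in the support of $\rho$. Let $\{z_\mu\}$ be an orthonormal basis of $\mathcal V_\theta$ for the form $J(z,z')=\operatorname{Tr}(\partial_z\rho)^\dagger\rho^{-1}\partial_{z'}\rho$. Let $\Pi$ project onto $\ker\gamma$. Every state task has constant

$$
C(\theta)=\sum_\mu\operatorname{Tr}\big[\Pi\,(\partial_{z_\mu}\gamma)\,\gamma^{-1}(\partial_{z_\mu}\gamma)^\dagger\big]. \tag{7}
$$

For isometric tasks, give $\mathbb K=\operatorname{Hom}(\mathbb H_{\rm in},\mathbb H_{\rm out})$ the inner product $\operatorname{Tr}(M^\dagger M')/d_{\rm in}$. Identify the map $M\cdot M'^\dagger$ with the operator $|M\rangle\langle M'|$, so that channels become density operators on $\mathbb K$. Put

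$$
Q=I-|W\rangle\langle W|,\qquad q(v)=Q\,\partial_vW .
$$

An *error* is a Hermitian operator $\Delta$ on $\mathbb K$ whose associated map has traceless outputs.

For a state $\sigma$ on $A$, let $|\sigma\rangle\in A\otimes R$ be its canonical purification, and let $\tau_\theta=(\mathcal N_\theta\otimes\mathrm{id})(|\sigma\rangle\langle\sigma|)$. A *coupling* at $\theta$ consists of an invertible $\sigma$ and an anti-Hermitian operator $K$ on $\mathbb H_{\rm out}\otimes B\otimes R$ such that

$$
\operatorname{Tr}_{BR}(K\,\partial_v\tau)\,W=q(v)\quad\text{for all }v. \tag{8}
$$

Its *noise* is

$$
\Xi(\sigma,K)=Q\,\operatorname{Tr}_{BER}|\xi W\rangle\langle\xi W|\,Q,\qquad
\xi=(I-VV^\dagger)KV|\sigma\rangle . \tag{9}
$$

**Theorem 2 (Isometric tasks).** Write the loss as $\ell_\theta(\Phi_\theta-\mathcal W_\theta)$. Every isometric task has constant

$$
C(\theta)=\inf\{\ell_\theta(\Delta):\ (\sigma,K)\text{ a coupling},\ \Delta\text{ an error},\ Q\Delta Q\succeq\Xi(\sigma,K)\}. \tag{10}
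$$

This is the value of the convex program (S2), whose constraints are semidefinite. Ordinary sequential circuits attain Eq. (6).

For a source of states, the standard benchmark for incoherent (measure-and-prepare) protocols is the Holevo bound $C_{\rm H}$ for the metric $\|q(v)\|^2$, recalled in Eq. (S11). Its attainability is the subject of Ref. [2], whose results we do not use.

**Theorem 3 (Size of the advantage).** Consider an isometric task with a source of states and Choi infidelity as the loss.

(a) If $\rho_\theta$ is invertible with condition number $\kappa$, then $C\le C_{\rm H}\le\kappa C$. The upper bound is attained by principal-eigenstate QPA of depolarized pure states.

(b) If the target is unitary, then $C$ is the symmetric-logarithmic-derivative (SLD) Cramér–Rao bound, and $C_{\rm H}\le2C$.

(c) Let $\Theta$ be compact, connected and everywhere regular, and let the target be a nonconstant pure state. Then $\mathcal L^*_{\rm w}$ is either of exact order $1/n$ or is $O(n^{-k})$ for every $k$. The second case occurs exactly when $\partial_z|\psi\rangle\propto|\psi\rangle$ for all $\theta$ and all $z\in\mathcal V_\theta$. The incoherent risk is $\Omega(1/n)$ in both cases.

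By (a), an exponential improvement of the constant requires an exponentially ill-conditioned input. By (b), the dimension-dependent DME separation of Ref. [3] does not appear in the leading constant for average gate fidelity. The condition in (c) is a Cauchy–Riemann equation: the target must depend holomorphically on the support of the input. For pure inputs with real amplitudes, $\mathcal V_\theta=0$, so every smooth pure target satisfies it.

*Outlook.*— Our limits are taken at a fixed task, and the remainders need not be uniform in the dimension. It remains open which tasks reach the asymptotic regime after a dimension-independent number of copies, as QPA does [5]. Nonisometric channel targets, mixed-state targets from channel sources, and output numbers growing with $n$ are also not covered.

---

# Supplemental Material

Section S1 rewrites Eq. (10) as a convex program. Sections S2 and S3 prove Theorem 2, Section S4 proves Theorem 1, and Section S5 proves Theorem 3. Section S6 evaluates the examples. Locally we choose $V_\theta$ and $W_\theta$ smooth, which constant rank permits. Implicit constants may depend on the task but not on $n$ or the protocol.

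## S1. General Framework

### A. Losses and scores

On errors, the three losses are, in increasing order,

$$
\ell(\Delta)=\operatorname{Tr}Q\Delta Q,\qquad
\max_\omega\operatorname{Tr}[(I-w)(\Delta\otimes\mathrm{id})(\omega)],\qquad
\tfrac12\|\Delta\|_\diamond ,
$$

where $\omega$ is pure and $w=(\mathcal W\otimes\mathrm{id})(\omega)$. Each is jointly continuous in $(\theta,\Delta)$, and convex and positively homogeneous in $\Delta$. Theorems S1.3 and S2.1 use only these properties of $\ell$.

Every $\Xi\succeq0$ on $W^\perp$ is the compression $Q\Delta Q$ of an error. Take $\Delta=\Xi-\frac12(|WM\rangle\langle W|+|W\rangle\langle WM|)$, where $M$ is the adjoint map of $\Xi$ applied to $I$. The first two losses depend only on $Q\Delta Q$, and the third is a norm. Hence an error with $Q\Delta Q\succeq0$ can be replaced by one with the same compression and loss such that

$$
\|\Delta\|=O(\ell(\Delta)). \tag{S1}
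$$

**Lemma S1.1 (Form of a score).** Every score is $S=\partial_{v(S)}V+i(I\otimes h)V$ for a unique Hermitian operator $h$ on $E$.

*Proof.* Regard $V$ and $S_0=S-\partial_{v(S)}V$ as matrices whose columns are their vectorized Kraus operators. Then $V$ is injective and $S_0V^\dagger+VS_0^\dagger=0$. Projecting off the range of $V$ shows that $S_0=VM$ for a unique $M$. Substituting gives $M+M^\dagger=0$. ∎

The spaces $\mathcal S$ and $\mathcal S\cap i\mathcal S$ are kernels of linear systems depending on $\theta$. For an analytic source their dimensions are locally constant off a closed null set, and on an orbit they are constant by symmetry. At full Kraus rank, $S\mapsto\operatorname{Tr}_E(S\cdot V^\dagger)$ is a bijection from $\{S:V^\dagger S=0\}$ onto the trace-annihilating maps, so the dimensions are again constant. Near any regular point both spaces have smooth frames.

### B. The single-call program

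The variables are a state $\sigma$ on $A$, an error $\Delta$ with $\Xi:=Q\Delta Q\succeq0$, and a conjugate-linear map $b:\mathcal S+i\mathcal S\to W^\perp$. The program minimizes $\ell(\Delta)$ subject to

$$
\begin{aligned}
&\text{(i)}&W^\dagger b(S)-b(S)^\dagger W&=W^\dagger q(v(S)),&&S\in\mathcal S,\\
&\text{(ii)}&2b(S)&=q(v(S))+iq(v(iS)),&&S\in\mathcal S\cap i\mathcal S,\\
&\text{(iii)}&|b(S)\rangle\langle b(S)|&\preceq\operatorname{Tr}(\sigma S^\dagger S)\,\Xi,&&S\in\mathcal S+i\mathcal S.
\end{aligned}\tag{S2}
$$

Let $\{S_\alpha\}$ be a real basis of $\mathcal S$, and let $\mathbf b$ have columns $b(S_\alpha)$. Then (iii), together with $\Xi\succeq0$, is equivalent to

$$
\begin{pmatrix}\Xi&\mathbf b\\ \mathbf b^\dagger&(\operatorname{Tr}\sigma S_\beta^\dagger S_\alpha)_{\alpha\beta}\end{pmatrix}\succeq0. \tag{S3}
$$

Any $\mathbf b$ satisfying (S3) defines a conjugate-linear map. Indeed, $\sum c_\alpha S_\alpha=0$ puts $\bar c$ in the kernel of the lower block, and so $\mathbf b\bar c=0$.

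**Lemma S1.2 (Realization by an observable).** Let $\sigma$ be invertible, let $x$ be a real covector on $\Theta$, and let $\eta\in B\otimes E\otimes R$ satisfy $V^\dagger\eta=0$. Suppose that $x(v(S))=2\operatorname{Re}\langle\sigma|S^\dagger|\eta\rangle$ for every score $S$. Then some Hermitian $X$ on $B\otimes R$ satisfies

$$
\operatorname{Tr}X\partial_v\tau=x(v)\ \text{ for all }v,\qquad(I-VV^\dagger)XV|\sigma\rangle=\eta .
$$

*Proof.* These equations define a real-linear map $X\mapsto(x,\eta)$. Since $\sigma$ is invertible, every real functional on its target space has the form $x(v)-2\operatorname{Re}\langle\sigma|S^\dagger|\eta\rangle$ with $V^\dagger S=0$. This functional vanishes on the range exactly when $\partial_v\tau=\operatorname{Tr}_E(S|\sigma\rangle\langle\sigma|V^\dagger+\text{h.c.})$, that is, when $S$ is a score and $v=v(S)$. The given pair is annihilated by all such functionals, so it lies in the range. ∎

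**Theorem S1.3 (Equivalence).** Eq. (10) and program (S2) have the same value.

*Proof.* (I) Take a coupling and an error allowed in Eq. (10). Put $G(v)=\operatorname{Tr}_{BR}K\partial_v\tau$ and $\Lambda(S)=\langle\sigma|S^\dagger\xi$. These are operators on $\mathbb H_{\rm out}$, and $\Lambda$ is conjugate-linear. Eq. (5) gives

$$
\Lambda(S)-\Lambda(S)^\dagger=G(v(S)),\qquad S\in\mathcal S. \tag{S4}
$$

Set $b(S)=Q(\Lambda(S)W)$. Conjugating (S4) by $W$ and taking the traceless part gives (i). Applying (S4) to $S$ and $iS$ gives $2\Lambda(S)=G(v(S))+iG(v(iS))$, and hence (ii). Cauchy–Schwarz gives (iii).

(II) Take a feasible point of (S2). Replacing $(\sigma,\Delta)$ by $((1-t)\sigma+tI/d_A,\ \Delta/(1-t))$ preserves feasibility, so we may assume $\sigma$ is invertible. For $q=q(v)$ the operator $W^\dagger q$ is anti-Hermitian. Therefore

$$
G(v)=qW^\dagger-Wq^\dagger+Wq^\dagger WW^\dagger \tag{S5}
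$$

is anti-Hermitian and satisfies $G(v)W=q$.

For $S\in\mathcal S$ put $c(S)=(I-WW^\dagger)\big(b(S)-q(v(S))\big)$. On $\mathcal S\cap i\mathcal S$, condition (ii) gives

$$
b(S)-q(v(S))=\tfrac12\big(iq(v(iS))-q(v(S))\big),
$$

which is complex-linear in $S$. Hence $c$ extends complex-linearly to $\mathcal S+i\mathcal S$. Define the conjugate-linear map

$$
\Lambda(S)=b(S)W^\dagger+Wc(S)^\dagger .
$$

It satisfies $\Lambda(S)W=b(S)$. It also satisfies (S4), as one checks in blocks relative to the range of $W$. The first diagonal block is (i), the off-diagonal blocks hold by the definition of $c$, and the last block is zero on both sides.

Choose an orthonormal basis $\{e_\mu\}$ of $\mathcal S+i\mathcal S$ for the form $\operatorname{Tr}\sigma S^\dagger S'$, and set $\xi=\sum_\mu\Lambda(e_\mu)\otimes e_\mu|\sigma\rangle$. Then $\langle\sigma|S^\dagger\xi=\Lambda(S)$. Expand $\xi=\sum_jG_j\otimes\eta_j$ and $G(v)=\sum_jx_j(v)G_j$ in a real basis $\{G_j\}$ of the anti-Hermitian operators. By (S4), each pair $(x_j,\eta_j)$ satisfies the hypothesis of Lemma S1.2, which supplies an observable $X_j$.

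Now $K=\sum_jG_j\otimes X_j$ is a coupling with this $\xi$. Its noise is $\sum_\mu|b(e_\mu)\rangle\langle b(e_\mu)|$. This is at most $\Xi$, because for each $y\in W^\perp$ condition (iii) bounds the squared norm of the functional $S\mapsto\langle y|b(S)\rangle$ by $\langle y|\Xi|y\rangle$. ∎

## S2. The Weak-Coupling Protocol

**Theorem S2.1 (Achievability).** The function $C$ in Eq. (10) is upper semicontinuous and never $+\infty$. Let $\mathcal X\subset\Theta$ be compact, and let $c>C$ be continuous. There are sequential protocols and a continuous family of errors $\Delta(\theta)$ such that, uniformly on $\mathcal X$,

$$
\Phi_\theta=\mathcal W_\theta+\Delta(\theta)/n+o(1/n),\qquad \ell_\theta(\Delta(\theta))<c(\theta).
$$

*Proof.* (I) *Local couplings.* For invertible $\sigma$, the operators $\partial_a\tau_\theta$ are linearly independent. Locally they have a smooth Hermitian dual family $X^a_\theta$. Given any anti-Hermitian $K$, use (S5) to define

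$$
K_\theta=K+\sum_a\big(G_\theta(\partial_a)-\operatorname{Tr}_{BR}K\partial_a\tau_\theta\big)\otimes X^a_\theta .
$$

This is a coupling at $\theta$, so $C<\infty$.

At a point $\theta_0$, part (II) of the preceding proof gives near-optimal couplings with $K_{\theta_0}=K$. Choose one, with an error $\Delta$ such that $\ell_{\theta_0}(\Delta)<c(\theta_0)$. Adding a small multiple of the completely depolarizing channel minus $\mathcal W_{\theta_0}$, we may assume $Q\Delta Q\succ\Xi(\sigma,K)$ on $W^\perp$. Both strict inequalities persist near $\theta_0$ for $(\sigma,K_\theta,\Delta)$. This proves upper semicontinuity.

Cover $\mathcal X$ by finitely many such neighborhoods, with data $(\sigma_i,K_{i,\theta},\Delta_i)$ and noises $\Xi_i(\theta)$. Take subordinate smooth weights $\varphi_i\ge0$ that sum to one near $\mathcal X$, and set $\Delta(\theta)=\sum_i\varphi_i(\theta)\Delta_i$. By convexity, $\ell_\theta(\Delta(\theta))<c(\theta)$. By compactness there is $\alpha\in(0,1)$ with

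$$
Q\Delta(\theta)Q\succ(1-\alpha)^{-1}\sum_i\varphi_i(\theta)\,\Xi_i(\theta)\quad\text{on }W_\theta^\perp,\qquad\theta\in\mathcal X. \tag{S6}
$$

(II) *Localization.* Use $n_1=\lfloor\alpha n\rfloor$ calls to prepare Choi states, and apply a fixed informationally complete measurement to each. Linear inversion gives an estimate $\widehat{\mathcal N}$ that is an average of bounded, independent, unbiased terms. Thus $\delta=\|\widehat{\mathcal N}-\mathcal N_\theta\|$ satisfies $\mathbb E\delta^j=O(n^{-j/2})$, and $\delta$ exceeds any fixed positive constant with exponentially small probability. We ignore that event. A smooth retraction from a tubular neighborhood of the source turns $\widehat{\mathcal N}$ into $\hat\theta\in\Theta$.

(III) *Interaction.* Draw $i$ with probability $\varphi_i(\hat\theta)$. Write $\sigma=\sigma_i$, $K=K_{i,\hat\theta}$ and $\hat V=V_{\hat\theta}$. Apply $W_{\hat\theta}$ to the data. Then repeat the following round $n_2=n-n_1$ times:

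1. Prepare $|\sigma\rangle$ and apply $\exp(-\hat V^\dagger K\hat V/n_2)$ to the data and $AR$.
2. Call $\mathcal N_\theta$ on $A$.
3. Apply $\exp(K/n_2)$ to the data and $BR$, and discard $BR$.

A Stinespring isometry for one round is

$$
V_\theta|\sigma\rangle+n_2^{-1}\big(KV_\theta-V_\theta\hat V^\dagger K\hat V\big)|\sigma\rangle+O(n_2^{-2}).
$$

At $\theta=\hat\theta$, the coefficient of $n_2^{-1}$ is $\xi$. Let $D=\operatorname{Tr}_{BR}K(\tau_\theta-\tau_{\hat\theta})$, which is anti-Hermitian and $O(\delta)$. Write $\operatorname{Ad}(M)=M\cdot M^\dagger$. Expanding to second order, one round acts on the data as

$$
\operatorname{Ad}(e^{D/n_2})+n_2^{-2}\mathcal D+O(\delta n^{-2}+n^{-3}),\qquad
\mathcal D=\operatorname{Tr}_{BER}(\xi\cdot\xi^\dagger)+M\cdot{}+{}\cdot M^\dagger ,
$$

where $\xi$ and the operator $M$ depend smoothly on $\hat\theta$ alone. Any product of at most $n_2$ rounds is $\mathrm{id}+O(\delta+1/n)$. Telescoping therefore gives the conditional output

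$$
\operatorname{Ad}(e^DW_{\hat\theta})+n_2^{-1}\mathcal D\circ\mathcal W_{\hat\theta}+O(\delta/n+n^{-2}). \tag{S7}
$$

Compressing $\mathcal D\circ\mathcal W_{\hat\theta}$ by $Q_{\hat\theta}$ removes the terms containing $M$ and leaves $\Xi_i(\hat\theta)$.

By Eq. (8), $e^DW_{\hat\theta}$ equals $W_\theta$ up to a phase and $O(\delta^2)$. Hence the first term of (S7), averaged over $i$, differs from $\mathcal W_\theta$ by a smooth function of $(\widehat{\mathcal N},\theta)$ that is $O(\delta^2)$ and whose compression by $Q_\theta$ is $O(\delta^4)$. By Taylor's theorem, its expectation is $\beta(\theta)/n_1+O(n^{-3/2})$, with $\beta$ continuous and $Q\beta Q=0$. The averaged output is thus

$$
\mathcal W_\theta+\Delta_0(\theta)/n+o(1/n),\qquad Q\Delta_0Q=(1-\alpha)^{-1}\sum_i\varphi_i\Xi_i ,
$$

for a continuous family of errors $\Delta_0$.

(IV) *Bias correction.* By (S6) and a Schur complement, $\mathcal W_\theta+s(\Delta(\theta)-\Delta_0(\theta))$ is a channel for all $\theta\in\mathcal X$, once $s>0$ is small enough. With probability $1/(sn)$, replace step (III) by this channel, evaluated at a point of $\mathcal X$ nearest to the estimate. This adds $(\Delta-\Delta_0)/n+o(1/n)$ to the output. ∎

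An upper semicontinuous function is a decreasing limit of continuous ones. Theorem S2.1 therefore gives both upper bounds in Eq. (6).

## S3. Lower Bound for Arbitrary Protocols

### A. Dilation of a protocol

Apply a Stinespring operator of the completely positive map $\mathcal T$ to vectorized operators $X_t:A\to B\otimes E$. This defines a multilinear vector $Z[X_1,\dots,X_n]\in\mathbb K\otimes\mathbb G$, where $\mathbb G$ contains the $n$ copies of $E$ as tensor factors, such that

$$
\operatorname{Tr}_{\mathbb G}|Z[X]\rangle\langle Z[X']|=\mathcal T\big(\operatorname{Tr}_EX_1\cdot X_1'^\dagger,\dots,\operatorname{Tr}_EX_n\cdot X_n'^\dagger\big).
$$

We also view it as an operator from $\mathbb H_{\rm in}$ to $\mathbb H_{\rm out}\otimes\mathbb G$. Write $Z=Z[V,\dots,V]$ and $Z_S=\sum_tZ[V,\dots,S,\dots,V]$, with $S$ in slot $t$.

**Lemma S3.1 (Propagation of scores).** There is a state $\sigma$, depending on $\mathcal T$ and continuously on $\theta$, such that $V^\dagger S=0$ implies

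$$
Z^\dagger Z_S=0,\qquad\|Z_S\|^2=n\operatorname{Tr}\sigma S^\dagger S .
$$

If in addition $V(t)=V+tS+O(t^2)$ is a curve of isometries and $nt^2\le1$, then

$$
\|Z[V(t),\dots,V(t)]-Z-tZ_S\|=O(nt^2).
$$

*Proof.* A trace-annihilating map is a linear combination of differences of channels. So if some slots hold trace-annihilating maps and all others hold channels, the output of $\mathcal T$ is trace-annihilating. The map $\operatorname{Tr}_E(S\cdot V^\dagger)$ is trace-annihilating. Hence $Z^\dagger Z_S=0$, and the $n$ summands of $Z_S$ are orthogonal.

Put a map $\mathcal E$ in slot $t$ and $\mathcal N_\theta$ in the others. The trace on $\mathbb K$ of the output vanishes for trace-annihilating $\mathcal E$, is nonnegative for completely positive $\mathcal E$, and is one for channels. It therefore equals $\operatorname{Tr}\mathcal E(\sigma_t)$ for a state $\sigma_t$. Take $\sigma=n^{-1}\sum_t\sigma_t$.

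Any $X$ extends to $\|X\|$ times an isometry by adding a direct summand to $E$, and projecting back onto $E$ is a contraction. This gives $\|Z[X]\|\le\prod_t\|X_t\|$. Since $\|V+tS\|^2\le1+t^2\|S\|^2$, telescoping shows that replacing $V(t)$ by $V+tS$ costs $O(nt^2)$.

Extend $S$ in the same way to $\tilde S$, and expand $Z[V+t\tilde S,\dots,V+t\tilde S]$. By the first paragraph, terms with $\tilde S$ in different sets of slots are orthogonal. The terms of degree at least two thus have total squared norm $\sum_{k\ge2}\binom nk(t\|S\|)^{2k}=O(n^2t^4)$. Projecting back finishes the proof. ∎

### B. Extraction of a feasible point

**Theorem S3.2 (Local converse).** Let $L_n(\theta)$ be the losses of a sequence of protocols for an isometric task. Suppose that, on a coordinate neighborhood of regular points, $nL_n\,d\theta$ converges vaguely to a locally finite measure $\mu$. Then $\mu\ge C\,d\theta$.

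*Proof.* (I) *Candidate variables.* Decompose

$$
Z=W\otimes u+QZ,\qquad Z_S=W\otimes s(S)+QZ_S .
$$

Taking inner products over $\mathbb G$ only, define the following elements of $W^\perp$:

$$
a_n(S)=\langle u|QZ_S\rangle,\qquad b_n(S)=\langle s(S)|QZ\rangle .
$$

The first is linear in $S$ and the second is conjugate-linear. Let $\sigma_n$ be given by Lemma S3.1. Let $\Delta_n$ be $n(\Phi-\mathcal W)$, modified as in (S1). Then

$$
\ell(\Delta_n)=nL_n,\qquad Q\Delta_nQ=n\operatorname{Tr}_{\mathbb G}|QZ\rangle\langle QZ| .
$$

Since $\|s(S)\|^2\le n\operatorname{Tr}\sigma_nS^\dagger S$, Cauchy–Schwarz shows that $(\sigma_n,\Delta_n,b_n)$ satisfies (iii) at every $\theta$. These variables have size $O(1+nL_n)$.

(II) *The component $QZ_S$ is small.* We have $\|QZ\|^2\le L_n$, and $L_n$ has integral $O(1/n)$ on compact sets. Let $S$ be a smooth section of $\mathcal S$, with $v$ and $h$ as in Lemma S1.1. The isometries $V(t)=(I\otimes e^{ith})V_{\theta+tv}$ dilate $\mathcal N_{\theta+tv}$ and have derivative $S$ at $t=0$. Lemma S3.1 and $Q_{\theta+tv}=Q_\theta+O(t)$ give

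$$
t\|QZ_S\|\le\sqrt{L_n(\theta+tv)}+\sqrt{L_n(\theta)}+O(t+nt^2).
$$

Choose $t=n^{-3/4}$. On compact sets, $\theta\mapsto\theta+tv(\theta)$ is injective for large $n$, with Jacobian tending to one. Hence $QZ_S$ has local $L^2$ norm $O(n^{1/4})$. Since $QZ$ has local $L^2$ norm $O(n^{-1/2})$,

$$
\|QZ\|\,\|QZ_S\|\to0\quad\text{locally in }L^1. \tag{S8}
$$

(III) *The linear constraints.* The density operators $\Phi$ converge to $\mathcal W$ locally in $L^1$, so their derivatives converge as distributions. Moreover $\partial_{v(S)}\Phi=\operatorname{Tr}_{\mathbb G}(|Z_S\rangle\langle Z|+|Z\rangle\langle Z_S|)$. Therefore, as distributions,

$$
a_n(S)+b_n(S)=Q(\partial_{v(S)}\Phi)|W\rangle\longrightarrow q(v(S)). \tag{S9}
$$

For a smooth section of $\mathcal S\cap i\mathcal S$, add (S9) for $S$ to $i$ times (S9) for $iS$. The terms $a_n$ cancel, so $b_n$ satisfies (ii) in the distributional limit.

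Next, the identity $Z^\dagger Z_S=0$ reads

$$
\langle u|s(S)\rangle I+W^\dagger a_n(S)+b_n(S)^\dagger W+(QZ)^\dagger(QZ_S)=0 .
$$

The two middle terms are traceless. Taking traceless parts and using (S8) gives $W^\dagger a_n+b_n^\dagger W\to0$ locally in $L^1$. Subtracting this from $W^\dagger$ times (S9) shows that $b_n$ satisfies (i) in the distributional limit.

(IV) *Averaging.* Let $f_r$ be a standard mollifier of radius $r$ centered at $\theta_0$. For almost every $\theta_0$, the integral $\int f_r\,d\mu$ tends as $r\to0$ to the finite density $m(\theta_0)$ of the absolutely continuous part of $\mu$.

In smooth frames, constraints (i), (ii) and (S3) are affine in $(\sigma,\Delta,\mathbf b)$, with coefficients continuous in $\theta$. Average $(\sigma_n,\Delta_n,\mathbf b_n)$ against $f_r$. Take subsequential limits, first as $n\to\infty$ and then as $r\to0$. The size bound in (I) ensures that these limits exist, and that freezing the coefficients at $\theta_0$ causes a vanishing error. The limit is therefore feasible at $\theta_0$. By Jensen's inequality and the continuity of $\ell$, its loss is at most $m(\theta_0)$. Theorem S1.3 gives $C(\theta_0)\le m(\theta_0)$. ∎

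*Proof of Theorem 2.* Only the lower bounds remain. Take near-optimal protocols along a subsequence realizing $\liminf n\mathcal L_{\rm a}^*$. Consider the open set of regular points where the prior density is positive, which has full prior measure. There the measures $nL_n\,d\theta$ are locally bounded, so a further subsequence converges vaguely. Theorem S3.2 gives $\liminf n\mathcal L_{\rm a}^*\ge\int C\,d\pi$.

The same argument gives $C\le\liminf n\mathcal L^*_{\rm w}$ almost everywhere in the interior of $\mathcal X$. At regular points $C$ is lower semicontinuous: by (S1) and (S3), near-optimal feasible points can be taken bounded, and their limits are feasible. Thus $C$ is continuous there, and the inequality extends to all of $\mathcal X$. ∎

## S4. State Tasks

We now prove Theorem 1. Write $\partial_\mu=\partial_{z_\mu}$, and extend $q$ complex-linearly.

### A. Upper bound

Regard the purification $V$ of $\rho$ as an injective matrix with $\rho=VV^\dagger$. For $S\in\mathcal S\cap i\mathcal S$, Eq. (5) gives

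$$
VS^\dagger=\partial_z\rho,\qquad z=\tfrac12\big(v(S)+iv(iS)\big).
$$

Conversely, this equation has a solution $S$ exactly when $z\in\mathcal V_\theta$. The solution is unique, lies in $\mathcal S\cap i\mathcal S$, and has $\|S\|^2=J(z,z)$. Thus $S\mapsto z$ is a conjugate-linear isometry onto $\mathcal V_\theta$.

For a pure target, condition (i) is empty and (ii) says $b(S)=q(z)$. The least feasible $\Xi$ is therefore $\sum_\mu|q(z_\mu)\rangle\langle q(z_\mu)|$. It is attained by setting $b=0$ on the orthogonal complement of $\mathcal S\cap i\mathcal S$.

Apply this to the smooth purification $|\sqrt\gamma\rangle$ of $\gamma$, with the loss $\ell(\Delta)=\operatorname{Tr}(\Pi\otimes I)\Delta$. The value of the program is $\sum_\mu\|\Pi\,\partial_\mu\sqrt\gamma\|_2^2$. Constant rank gives $\Pi(\partial_\mu\sqrt\gamma)\Pi=0$, and hence $\Pi\,\partial_\mu\sqrt\gamma=\Pi(\partial_\mu\gamma)\gamma^{-1/2}$. The value is thus Eq. (7).

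Run the protocol of Theorem S2.1 and discard the purifying register. The output is $\gamma+\Delta'/n+o(1/n)$, with $\operatorname{Tr}\Delta'=0$ and $\operatorname{Tr}\Pi\Delta'<c$. Expanding $F=(\operatorname{Tr}\sqrt{\gamma^{1/2}\Phi\gamma^{1/2}})^2$ on the support of $\gamma$ gives $1-F=n^{-1}\operatorname{Tr}\Pi\Delta'+o(1/n)$. This proves the upper bounds.

### B. Lower bound

Eq. (7) is continuous at regular points. It therefore suffices to prove the conclusion of Theorem S3.2 for state tasks. Under its hypothesis, $\Phi\to\gamma$ locally in $L^1$. Also $L_n\ge\operatorname{Tr}\Pi\Phi$, by monotonicity of fidelity.

Choose the $z_\mu$ as smooth vector fields, and put $Y_\mu=\rho^{-1}\partial_\mu\rho$. For any operator $Y$, let $Y^{(n)}$ be its sum over the $n$ sites. Then $\partial_\mu\rho^{\otimes n}=\rho^{\otimes n}Y_\mu^{(n)}$. Define

$$
N_{\mu\nu}=\mathcal T\big(Y_\mu^{(n)\dagger}\rho^{\otimes n}Y_\nu^{(n)}\big)
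=\partial_{\bar\mu}\partial_\nu\Phi-\mathcal T\big(\rho^{\otimes n}(\partial_{\bar\mu}Y_\nu)^{(n)}\big),
$$

where $\partial_{\bar\mu}$ is the derivative along $\bar z_\mu$.

Differentiating $\operatorname{Tr}\rho Y_\nu=0$ gives $\operatorname{Tr}\rho\,\partial_{\bar\mu}Y_\nu=-\delta_{\mu\nu}$. For any $Y$, Cauchy–Schwarz and independence give

$$
\big\|\rho^{\otimes n}\big(Y^{(n)}/n-\operatorname{Tr}\rho Y\big)\big\|_1=O(n^{-1/2}).
$$

Since $\Phi$ is bounded, $n^{-1}\partial_{\bar\mu}\partial_\nu\Phi\to0$ as a distribution. Hence $N_{\mu\nu}/n\to\delta_{\mu\nu}\gamma$ as distributions.

By complete positivity, the block matrix with corner $\Phi$, first row $(\partial_\nu\Phi)_\nu$ and lower block $(N_{\mu\nu})$ is positive. Put $M_\mu=\Pi(\partial_\mu\gamma)\gamma^{-1}$. Multiply the block matrix by the row $(\Pi,-M_1/n,-M_2/n,\dots)$ and its adjoint, and take the trace. This gives

$$
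nL_n\ge2\operatorname{Re}\sum_\nu\operatorname{Tr}\Pi(\partial_\nu\Phi)M_\nu^\dagger-\frac1n\sum_{\mu,\nu}\operatorname{Tr}M_\mu N_{\mu\nu}M_\nu^\dagger .
$$

The right side converges as a distribution to $2C-C=C$. ∎

## S5. Comparing Coherent and Incoherent Protocols

### A. The ratio of constants

*Proof of Theorem 3(a,b).* Let $\{u_\mu\}$ be a basis of the real space $\{M\in W^\perp:W^\dagger M\text{ is anti-Hermitian}\}$, orthonormal for the real part of the inner product. Write

$$
q(v)=\sum_\mu x_\mu(v)u_\mu,\qquad\langle u_\mu|u_\nu\rangle=\delta_{\mu\nu}+i\Omega_{\mu\nu}.
$$

The matrix $\Omega$ is real and antisymmetric, and positivity of the Gram matrix gives $\|\Omega\|\le1$.

A coupling has $Q(KW)=\sum_\mu u_\mu\otimes X_\mu$, with $X_\mu$ Hermitian and $\operatorname{Tr}X_\mu\partial_v\rho=x_\mu(v)$. By (S5), every such tuple occurs. We may center the $X_\mu$ without changing the noise. With $\Gamma_{\mu\nu}=\operatorname{Tr}\rho X_\mu X_\nu$, Eq. (10) becomes

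$$
C=\min_X\big[\operatorname{Tr}\operatorname{Re}\Gamma+\operatorname{Tr}(\Omega\operatorname{Im}\Gamma)\big]. \tag{S10}
$$

The Holevo bound is a minimum over the same tuples:

$$
C_{\rm H}=\min_X\big[\operatorname{Tr}\operatorname{Re}\Gamma+\|\operatorname{Im}\Gamma\|_1\big]. \tag{S11}
$$

In particular, $C\le C_{\rm H}$.

For every operator $Y$ we have $\operatorname{Tr}\rho Y^\dagger Y\le\kappa\operatorname{Tr}\rho YY^\dagger$. Thus $\Gamma\preceq\kappa\Gamma^{\mathsf T}$, which gives $\pm i\operatorname{Im}\Gamma\preceq t\operatorname{Re}\Gamma$ with $t=(\kappa-1)/(\kappa+1)$. Evaluating in an eigenbasis of $i\operatorname{Im}\Gamma$ yields $\|\operatorname{Im}\Gamma\|_1\le t\operatorname{Tr}\operatorname{Re}\Gamma$. The two objectives therefore differ by a factor of at most $(1+t)/(1-t)=\kappa$.

For QPA with $p_1>p_2=\dots=p_d>0$, take the basis $|j\rangle,i|j\rangle$ for $j\ge2$. Combine the corresponding observables into $Y_j=X_j+iX_j'$. The constraint forces $\langle1|Y_j|j\rangle=1/(p_1-p_2)$. The objective in (S11) is at least

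$$
\operatorname{Tr}\operatorname{Re}\Gamma-\operatorname{Tr}(\Omega\operatorname{Im}\Gamma)=\sum_j\operatorname{Tr}\rho Y_jY_j^\dagger\ge\frac{(d-1)p_1}{(p_1-p_2)^2}.
$$

By Example 1, this equals $\kappa C$.

For a unitary target, $\Omega=0$, and (S10) is the variational form of the SLD bound. Positivity of $\Gamma$ gives $\|\operatorname{Im}\Gamma\|_1\le\operatorname{Tr}\operatorname{Re}\Gamma$, which yields the known factor of two between the SLD and Holevo bounds [20]. ∎

### B. The dichotomy

*Proof of Theorem 3(c).* The stated condition is equivalent to $C\equiv0$. If it fails, Theorem 1 gives exact order $1/n$. Suppose it holds, and let $r$ be the rank of $\rho=VV^\dagger$.

Projecting $\rho^{\otimes r}$ onto the antisymmetric subspace succeeds with probability bounded below. It leaves the pure state given by the wedge product of the columns of $V$. In local affine coordinates, write this state as $(1,\zeta(\theta))$ and the target as $(1,f(\theta))$.

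We have $\partial_z\zeta=0$ exactly when the range of $\partial_zV$ lies in that of $V$, that is, when $z\in\mathcal V_\theta$. By regularity, we can locally choose coordinates $\zeta_1,\dots,\zeta_s$ whose differentials form a basis of the annihilator of $\mathcal V_\theta$. The hypothesis then says that each component of $f$ satisfies $df=\sum_i(D_if)\,d\zeta_i$, with smooth coefficients $D_if$.

We use a standard Taylor expansion for such functions [21]. From $d^2f=0$ and Cartan's lemma, each $D_if$ has the same property, and $D_iD_jf=D_jD_if$. Define

$$
P(\zeta)=\sum_{|\alpha|\le k}\frac{D^\alpha f(\hat\theta)}{\alpha!}\big(\zeta-\zeta(\hat\theta)\big)^\alpha .
$$

All $D$-derivatives of $f-P(\zeta)$ up to order $k$ vanish at $\hat\theta$. By induction and integration along segments, $f-P(\zeta)=O(|\theta-\hat\theta|^{k+1})$.

Use half the copies to find $\hat\theta$ as in Section S2, working in a fixed finite set of charts. There is a uniformly bounded linear map $M$ with $M(1,\zeta)^{\otimes k}=(1,P(\zeta))$. On a block of $rk$ copies, perform $k$ antisymmetric projections and then apply the Kraus operator $M/\|M\|$. This succeeds with probability bounded below, so all blocks fail with exponentially small probability. The infidelity is therefore $O(\mathbb E\delta^{2k+2})+e^{-\Omega(n)}=O(n^{-k-1})$.

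For the incoherent bound, choose $v$ with $q(v)\ne0$ and compare $\theta$ with $\theta'=\theta+tv/\sqrt n$. The purification $V_\theta$ is smooth, so for a small constant $t$ the two $n$-copy inputs have trace distance at most $1/2$. The outcome distributions of any measurement then overlap in mass at least $1/2$. For any prepared state, the two infidelities sum to at least $1-|\langle\psi_\theta|\psi_{\theta'}\rangle|=\Omega(1/n)$. Since infidelity with a pure target is linear in the output, the risk is $\Omega(1/n)$. ∎

## S6. Evaluation of the Examples

### A. QPA and clocks

The complex tangent space of the unitary orbit of $\rho$ is spanned by the operators $|i\rangle\langle j|$ with $p_i\ne p_j$. Those with $p_i>0$ form an orthogonal basis of $\mathcal V_\theta$, with squared norms $1/p_i$. Perturbation theory gives $q(|i\rangle\langle j|)=\delta_{jk}|i\rangle/(p_k-p_i)$. Taking $m$ copies multiplies $\|q\|^2$ by $m$, and Eq. (7) gives the stated constant.

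For a clock, $\Theta$ is a circle and $\|q(\partial_t)\|^2=\operatorname{Var}_\psi(H')$. By definition, $P_H(\rho)=J(\partial_t,\partial_t)$ if $\partial_t\in\mathcal V_\theta$, and $P_H(\rho)=\infty$ otherwise. Twirling makes a protocol covariant without increasing its worst-case infidelity. This proves Eq. (2).

### B. DME

In an eigenbasis of $\rho$, a traceless Hermitian variation $v$ gives

$$
(W^\dagger q(v))_{ij}=-i\phi_{ij}v_{ij},\qquad\phi_{ij}=\int_0^Te^{is(p_i-p_j)}ds .
$$

The inverse SLD Fisher matrix is $(p_i+p_j)/4$ on each of $\operatorname{Re}v_{ij}$ and $\operatorname{Im}v_{ij}$. On the diagonal entries it is the multinomial covariance. Theorem 3(b) now gives Eq. (3). Its value at $I/d$ is $(1-d^{-2})T^2$, which also bounds the diamond-distance constant from below.

For the upper bound, one partial swap of duration $t$ differs from $\operatorname{Ad}(e^{-it\rho})$ by

$$
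t^2\big(\operatorname{Tr}_{BE}\xi\cdot\xi^\dagger-\tfrac12\{\xi^\dagger\xi,\cdot\}\big)+O(t^3),\qquad\xi=(I-VV^\dagger)\,\mathrm{SWAP}\,V .
$$

Since $\|\xi\|\le1$, the half diamond norm is at most $t^2+O(t^3)$. Summing $n$ steps with $t=T/n$ gives $T^2/n+O(n^{-2})$ for every $\rho$.

### C. Noisy gates

Here $\Theta=PU(d)$, the Kraus rank is full, and $C$ is constant by symmetry. Work at $U=I$. The feasible pairs $(\sigma,\Xi)$ of (S2) form a convex set that is invariant under unitary conjugation. Averaging gives $\sigma=I/d$ and, by Schur's lemma, $\Xi\propto Q$, without changing $\operatorname{Tr}\Xi$. The error $\Xi-(\operatorname{Tr}\Xi)\mathcal W$ then has half diamond norm at most $\operatorname{Tr}\Xi$, so the three losses have the same constant. By the proof of Theorem S1.3, it remains to minimize $\operatorname{Tr}\Xi$ over couplings with $\sigma=I/d$.

Write $U=\exp(-i\sum_a\theta_ah_a)$, where the $h_a$ are traceless and Hermitian with $\operatorname{Tr}h_ah_b=d\delta_{ab}$. Put $|0\rangle=|\sigma\rangle$, $|a\rangle=(h_a\otimes I)|0\rangle$ and $\eta=1-p$. Then

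$$
\tau=\eta|0\rangle\langle0|+pI/d^2,\qquad\partial_a\tau=-i\eta\big(|a\rangle\langle0|-|0\rangle\langle a|\big).
$$

For each of the four targets, the vectors $q(\partial_a)$ form an orthonormal basis of $W^\perp$. The problem thus splits into $d^2-1$ parts. Part $j$ minimizes $\|(I-VV^\dagger)XV|0\rangle\|^2$ over Hermitian $X$ with $\operatorname{Im}\langle a|X|0\rangle=-c\,\delta_{aj}$, where $c=1/(2\eta)$.

The range of $V\otimes I_R$ consists of the vectors $(V\otimes M)|0\rangle$. The objective is therefore

$$
\min_M\operatorname{Tr}\big[(X+I\otimes M)\,\tau\,(X+I\otimes M)^\dagger\big].
$$

The Hermitian part of $M$ can be absorbed into $X$ without changing the constraint. So take $M=iN$ with $N$ Hermitian, and let $y=\langle j|I\otimes N|0\rangle$, which is real. The objective becomes

$$
\frac p{d^2}\big(\operatorname{Tr}X^2+d\operatorname{Tr}N^2\big)+\eta\big\|(X+iI\otimes N)|0\rangle\big\|^2\ \ge\ \frac{2pc^2}{d^2}+py^2+\eta(y-c)^2 .
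$$

Equality holds for $X=-ic(|j\rangle\langle0|-|0\rangle\langle j|)$ and $N=yh_j^{\mathsf T}$. The minimum over $y$ is $pc^2(\eta+2/d^2)$. Summing over $j$ gives Eq. (4).
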